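\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Condensation Theorem for Dropout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dropout adds to the expected training loss a penalty on the outputs of individual neurons. A theorem of Zhang and Xu links this penalty to condensation in two-layer ReLU networks that fit one-dimensional data. It states that a small perturbation lowers the penalty and keeps the fit if the network has an unnecessary convexity change, or if two neurons of the same direction have different intercept points between the same neighboring samples. The original proof distinguishes eight cases. In this work, we give a self-contained proof of about one page, in which one neuron passes a small multiple of a hinge function to another. We also observe that the second part of the statement, as printed, is false for some degenerate pairs of neurons. We determine these pairs exactly: each of them is a counterexample, and our proof covers every other pair. The first part is proved without any restriction.
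\end{abstract}

\section{Introduction}
Dropout trains a neural network (NN) while switching off random neurons \cite{srivastava}. Zhang and Xu \cite{zx} attribute much of its effect to a regularization term $R_1(\theta)$, which is proportional to the sum of the squared outputs of the hidden neurons on the training data. Their main theorem \cite[Theorem~1]{zx} says that lowering $R_1(\theta)$ at zero training error drives a one-dimensional two-layer ReLU NN toward \emph{condensation}, the clustering of neurons in a few orientations \cite{luo,overview}. This work gives a simpler proof of that theorem, based on two observations.

Firstly, on the training data, a ReLU neuron can absorb a small multiple of a nearby hinge function by moving its intercept point to a weighted average (Lemma~\ref{lem:absorb}). One neuron can therefore pass a hinge to another without spoiling the fit. The resulting change of $R_1(\theta)$ is given by one formula, whatever the directions of the two neurons.

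Secondly, all interpolants have the same mean slope between two neighboring samples. It follows that an interpolant with too many convexity changes has two opposite kinks with at most one sample between them (Lemma~\ref{lem:count}). Such kinks are close enough for a hinge to be passed.

The statement in \cite{zx} needs a small correction, because its condition on intercept points admits degenerate pairs of neurons for which the conclusion fails. We list them in Definition~\ref{def:pair}, prove the theorem for all other pairs (Theorem~\ref{thm:main}), and show that no pair can be removed from the list (Proposition~\ref{prop:sharp}). No result of \cite{zx}, or of any other paper, is used in the proofs.

\section{Related Works}
The only earlier proof that we know is the one in \cite{zx}, whose arXiv version we follow. It treats four sign patterns for convexity changes and four further cases for intercept points. Three of the eight are computed and five are left as analogous. The step from an excess of convexity changes to a local configuration of neurons is taken for granted. That proof is modeled on the one of Blanc, Gupta, Valiant and Valiant \cite[Theorem~2]{blanc} for the regularizer induced by label noise. The idea of tilting two neurons about a sample, and repairing the fit with the affine term, comes from these two works. For convexity changes our perturbation is the one in \cite{zx}, written in coordinates in which the cases coincide.

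The linearity of a ReLU neuron on a fixed activation pattern underlies the convex formulations of Pilanci and Ergen \cite{pilanci}. Wang, Lacotte and Pilanci \cite{wang} use it to align neurons under weight decay, and de Dios and Bruna \cite{dedios} give a related convexity argument for sparsity. Merging knots at their barycenter appears in the work of Debarre et al.\ \cite{debarre}. Lemma~\ref{lem:absorb} is a signed, infinitesimal form of this device. That dropout favors equally loaded neurons was shown for linear networks by Mianjy, Arora and Vidal \cite{mianjy}.

Lemma~\ref{lem:count} is an elementary argument of the classical variation-diminishing type \cite{karlin}. Hanin \cite{hanin} also compares the slopes of a network with those of the data, in order to describe the minimum-norm interpolants.

\section{Preliminary}

\subsection{Two-layer ReLU Networks}
Let $\sigma(u)=\max(u,0)$, and let $\theta$ collect all the parameters of
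\[
f_\theta(x)=\sum_{j=1}^m a_j\sigma(w_jx+b_j)+ax+b,\qquad x\in\R .
\]
A neuron with $w_j=0$ is constant and will never be changed. Any other neuron has a \emph{direction} $s_j=\operatorname{sign}(w_j)$, an \emph{intercept point} $t_j=-b_j/w_j$ and a \emph{weight} $c_j=a_j|w_j|$, and it computes $c_j\sigma(s_j(x-t_j))$. For fixed $w_j$, the pair $(c_j,t_j)$ is a rescaling of $(a_j,b_j)$, so we may perturb $(c_j,t_j)$ directly. Whatever the directions, the slope of $f_\theta$ jumps at a point $t$ by $\sum_{j:\,t_j=t}c_j$.

\subsection{Loss Function}
The data set is $S=\{(x_l,y_l)\}_{l=1}^n$ with $x_1<\dots<x_n$. We call the points $x_l$ \emph{samples} and the closed intervals $[x_l,x_{l+1}]$ \emph{cells}. The training loss is
\[
R_S(\theta)=\frac1{2n}\sum_{l=1}^n\big(f_\theta(x_l)-y_l\big)^2 .
\]
A vector of the form $(\alpha x_l+\beta)_{l=1}^n$ is called \emph{affine}. If the predictions change by an affine vector, they can be restored by adjusting $(a,b)$.

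\subsection{Dropout}
Let $p\in(0,1)$ be the probability of keeping a neuron, and let $o_j=\big(a_j\sigma(w_jx_l+b_j)\big)_{l=1}^n\in\R^n$ be the \emph{output} of neuron $j$. With the Euclidean norm, the regularization term of \cite{zx} is
\[
R_1(\theta)=\kappa\sum_{j=1}^m\norm{o_j}^2,\qquad \kappa=\frac{1-p}{2np}>0 .
\]
It does not depend on $(a,b)$.

\section{Hinge Vectors}
For $s=\pm1$ and $z\in\R$, define the \emph{hinge vector}
\[
h_s(z)=\big(\sigma(s(x_l-z))\big)_{l=1}^n ,
\]
so that $o_j=c_jh_{s_j}(t_j)$. We use three immediate facts.
\begin{itemize}
\item[(H1)] The map $z\mapsto h_s(z)$ is affine on each cell, because its coordinates bend only at samples.
\item[(H2)] The vector $h_{+1}(z)-h_{-1}(z)=(x_l-z)_{l=1}^n$ is affine.
\item[(H3)] We have $\ip{h_s(t)}{h_s(z)}\ge0$. The inequality is strict for $t,z\in(x_1,x_n)$, by the last coordinate if $s=+1$ and by the first if $s=-1$.
\end{itemize}

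\begin{lemma}[\textbf{absorbing a hinge}]\label{lem:absorb}
Let $t_j$ and $z$ lie in a common cell, let $\gamma\in\R$, and assume one of the following:
\[
\text{\rm(a) } z=t_j;\qquad
\text{\rm(b) } c_j\ne0\text{ and }t_j\text{ is not a sample};\qquad
\text{\rm(c) } \gamma c_j>0 .
\]
Then, for all small $\eps>0$, a change of size $O(\eps)$ in $(c_j,t_j)$ turns $o_j$ into $o_j+\eps\gamma h_{s_j}(z)$.
\end{lemma}

\section{The Effect of $R_1(\theta)$ on Condensation}
In this section, we describe the two conditions of the theorem and then state it. The proofs are in the appendices.

\subsection{Convexity Changes}
Piecewise linear functions are understood to be continuous and to have finitely many pieces.

\begin{definition}[\textbf{convexity change}]
A kink of a piecewise linear function $f$ is a point where its slope jumps, and the sign of the kink is the sign of the jump. A convexity change is a pair of consecutive kinks of opposite signs. We write $N(f)$ for the number of convexity changes with both kinks in $(x_1,x_n)$.
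\end{definition}

\begin{lemma}[\textbf{locating an unnecessary convexity change}]\label{lem:count}
Let $f$ and $g$ be piecewise linear functions that fit $S$, with $N(g)<N(f)$. Then $f$ has kinks $t<t'$ in $(x_1,x_n)$, of opposite signs, such that $[t,t']$ contains at most one sample.
\end{lemma}

\subsection{Intercept Points}
The second condition in \cite[Theorem~1]{zx} asks for two neurons with the same direction and with distinct intercept points in one cell $[x_i,x_{i+1}]$, where $2\le i\le n-1$. We call such neurons an \emph{uncondensed pair}.

A toy example shows that this condition alone is not enough. The network
\[
f_\theta(x)=\sigma(2x-1)+\sigma(3x-2)
\]
fits the data $(-1,0),(0,0),(1,2)$, and its intercept points $1/2$ and $2/3$ lie in $[x_2,x_3]$. After any small perturbation both neurons still vanish at $-1$ and $0$, so an exact fit forces $a=b=0$. Their values at $1$ then add up to $2$, and the sum of the squares is at least the original $1+1$. Hence $R_1(\theta)$ cannot be lowered. The following definition lists all such obstructions.

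\begin{definition}[\textbf{exceptional pair}]\label{def:pair}
An uncondensed pair in $[x_i,x_{i+1}]$, numbered $1,2$ and with direction $s$, is exceptional if one of the following holds:
\begin{itemize}
\item[\rm(E1)] $o_1=o_2$, so that the data cannot tell the two neurons apart;
\item[\rm(E2)] $i\le n-2$, $c_1c_2\le0$, and each of the two neurons has $c_j=0$ or $t_j\in\{x_i,x_{i+1}\}$;
\item[\rm(E3)] $i=n-1$, $s=+1$, $c_1c_2<0$, and one of the intercept points is $x_n$.
\end{itemize}
\end{definition}

Type (E1) occurs only if $c_1=c_2=0$, or if $i=n-1$ and $s=+1$. Indeed, outside the latter situation, $o_1=o_2$ makes the affine functions $c_1(x-t_1)$ and $c_2(x-t_2)$ agree at two samples, and $t_1\ne t_2$ then forces $c_1=c_2=0$.

The proof in \cite{zx} considers only nonzero weights and cells inside $[x_2,x_{n-1}]$. In that range, the only exceptional pairs are those with weights of opposite signs and intercept points exactly at the two ends of the cell.

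\subsection{Main Result}

\begin{theorem}[\textbf{condensation under $R_1(\theta)$}]\label{thm:main}
Let $R_S(\theta)=0$, and suppose that one of the following holds:
\begin{itemize}
\item[\rm(i)] some piecewise linear function $g$ that fits $S$ has $N(g)<N(f_\theta)$;
\item[\rm(ii)] the network contains an uncondensed pair that is not exceptional.
\end{itemize}
Then every neighborhood of $\theta$ contains a point $\theta'$ with $R_S(\theta')=0$ and $R_1(\theta')<R_1(\theta)$.
\end{theorem}

In (i), the function $g$ may be a network of any width and need not be close to $f_\theta$. The proof also gives the rate found in \cite{zx}: a perturbation of size $O(\eps)$ lowers $R_1(\theta)$ by at least a constant times $\eps$. We claim this rate in all cases except that of a pair containing a neuron of weight zero with intercept point $x_n$.

\begin{proposition}[\textbf{every exceptional pair is a counterexample}]\label{prop:sharp}
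Let $f_\theta$ consist of an exceptional pair alone, with $a=b=0$, and let $y_l=f_\theta(x_l)$ for all $l$. Then $\theta$ is a local minimizer of $R_1$ on the set $\{R_S=0\}$.
\end{proposition}

Thus Theorem~\ref{thm:main} establishes the assertion of \cite{zx} for every pair for which that assertion is true. Proposition~\ref{prop:sharp} is not used in the proof of the theorem.

\section{Conclusion and Discussion}
In this work, we prove the condensation theorem for dropout by passing a hinge from one neuron to another. When the two weights have opposite signs, the transfer shrinks both outputs. When they have the same sign, it brings the two outputs closer together and keeps their sum. Either effect lowers a sum of squares. The exceptional pairs are those whose outputs already agree, and those in which an intercept point lying on a sample blocks the transfer.

Like the original, the theorem describes the local minimizers of $R_1(\theta)$ among exact fits. It does not assert that dropout training converges to one of them.

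\appendix

\section{Proofs for Main Paper}

\subsection{Proof for Lemma~\ref{lem:absorb}}
\begin{proof}
Put $c_j'=c_j+\eps\gamma$. Under (a), keep $t_j$. Otherwise put $t_j'=(c_jt_j+\eps\gamma z)/c_j'$. This point stays in the cell: under (b) because $t_j$ is interior and $\eps$ is small, and under (c) because it is a convex combination of $t_j$ and $z$. By (H1), $c_j'h_{s_j}(t_j')=c_jh_{s_j}(t_j)+\eps\gamma h_{s_j}(z)$.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:count}}
\begin{proof}
Suppose not, and let $k=N(f)\ge1$. Each of the $k$ convexity changes bounds a linear piece of $f$ that contains two samples, and hence a cell. Choose such cells $I_1,\dots,I_k\subset(x_1,x_n)$ from left to right, and add $I_0=[x_1,x_2]$ and $I_{k+1}=[x_{n-1},x_n]$. Let $\mu_r$ be the mean slope of $f$ on $I_r$.

On $(x_1,x_n)$, the step function $f'$ switches between rising and falling exactly at these $k$ pieces. Hence $\mu_0,\dots,\mu_{k+1}$ strictly rise and fall in turn. (At the left end, if $f'$ starts by rising, say, then $f'\le\mu_1$ on $I_0$, strictly near $x_1$, so $\mu_0<\mu_1$. The right end is symmetric.)

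Since $g$ fits the same data, it has the same mean slopes. Pick a non-kink $\xi_r$ of $g$ in the interior of $I_r$, with $g'(\xi_r)\ge\mu_r$ if $\mu_r$ is a peak of the sequence and $g'(\xi_r)\le\mu_r$ if it is a valley. The values $g'(\xi_r)$ also strictly rise and fall in turn. So the $k+1$ intervals $(\xi_r,\xi_{r+1})$ contain kinks of $g$ of alternating signs, and $N(g)\ge k$, a contradiction.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}
\begin{proof}
We choose two neurons, numbered $1$ and $2$, and a point $z$, and use Lemma~\ref{lem:absorb} to make the transfer
\[
o_1\ \longmapsto\ o_1-\eps c_1h_{s_1}(z),\qquad
o_2\ \longmapsto\ o_2+\eps c_1h_{s_2}(z).
\]
By (H2), the sum $o_1+o_2$ changes by $\eps$ times an affine vector, so an $O(\eps)$ change of $(a,b)$ restores $R_S=0$. Expanding the squares, $R_1$ changes by $-2\kappa D\eps+O(\eps^2)$, where
\[
D=c_1^2\,\ip{h_{s_1}(t_1)}{h_{s_1}(z)}-c_1c_2\,\ip{h_{s_2}(t_2)}{h_{s_2}(z)} .
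\]
It suffices that Lemma~\ref{lem:absorb} applies to both neurons and that $D>0$. By (H3),
\begin{equation}\label{eq:sign}
D>0\quad\text{whenever}\quad c_1\ne0,\quad c_1c_2\le0,\quad t_1,z\in(x_1,x_n).
\end{equation}

\textbf{Convexity changes.} Assume (i), and take $t<t'$ from Lemma~\ref{lem:count}. Each kink is the intercept point of a neuron whose weight has the sign of the kink, so we can choose $t_1=t$, $t_2=t'$ and $c_1c_2<0$. Let $z$ be the sample in $[t,t']$, or $z=t$ if there is none. Each $t_j$ either equals $z$ or is interior to a cell containing $z$. Thus Lemma~\ref{lem:absorb}(a) or (b) applies to each neuron, and $D>0$ by \eqref{eq:sign}.

\textbf{Intercept points.} Assume (ii). If $c_1c_2>0$, number the pair so that $\norm{o_1}\ge\norm{o_2}$ and take $z=t_1$. Lemma~\ref{lem:absorb}(a) applies to neuron $1$ and Lemma~\ref{lem:absorb}(c) to neuron $2$. Since (E1) fails,
\[
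2D=2\ip{o_1-o_2}{o_1}=\norm{o_1-o_2}^2+\norm{o_1}^2-\norm{o_2}^2>0 .
\]
If $c_1c_2\le0$ and $i\le n-2$, then, since (E2) fails, we can number the pair so that $c_1\ne0$ and $t_1\in(x_i,x_{i+1})$. Take $z=t_2$. Lemma~\ref{lem:absorb}(b) applies to neuron $1$ and Lemma~\ref{lem:absorb}(a) to neuron $2$, and $D>0$ by \eqref{eq:sign}.

\textbf{The last cell.} There remains (ii) with $c_1c_2\le0$ and $i=n-1$, where we adjust the weights directly. We may assume that $o_1\ne0$ and $t_2<x_n$. Indeed, if $c_1c_2<0$, number the pair so that $t_2<t_1$; then $o_1\neq0$ as (E3) fails. If instead, say, $c_2=0$, then $o_1\ne0$ as (E1) fails, and moving $t_2$ slightly into the cell changes no output. Now put
\[
c_1'=(1-\eps)c_1,\qquad c_2'=c_2+\eps c_1\frac{x_n-t_1}{x_n-t_2}.
\]
By (H2), on this cell $h_s(t)$ equals $(0,\dots,0,x_n-t)$ up to an affine vector. So $o_1+o_2$ again changes by $\eps$ times an affine vector, which we cancel using $(a,b)$. The term $\norm{o_1}^2$ is multiplied by $(1-\eps)^2$, while $\norm{o_2}^2$ grows by at most $O(\eps^2)$ because $c_1c_2\le0$. Hence $R_1$ decreases for small $\eps$.
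\end{proof}

\section{Proof for Proposition~\ref{prop:sharp}}
\begin{proof}
We may assume $R_1(\theta)>0$. Let $\theta'$ be close to $\theta$ with $R_S(\theta')=0$, and mark its quantities with primes. The common direction $s$ and the signs of nonzero weights are unchanged. Write $h=h_s$.

For $2\le k\le n-1$ and $v\in\R^n$, let
\[
\Delta_kv=\frac{v_{k+1}-v_k}{x_{k+1}-x_k}-\frac{v_k-v_{k-1}}{x_k-x_{k-1}} .
\]
This functional vanishes on affine vectors, so
\begin{equation}\label{eq:keep}
\Delta_ko_1'+\Delta_ko_2'=\Delta_ko_1+\Delta_ko_2 .
\end{equation}
The function $B_k(t)=\Delta_kh(t)$ is the hat function: it equals $1$ at $x_k$, vanishes outside $(x_{k-1},x_{k+1})$, and is affine on each cell. By (H1), $h(t)\ge B_k(t)h(x_k)\ge0$ in every coordinate. Since $\Delta_ko_j'=c_j'B_k(t_j')$, we obtain
\begin{equation}\label{eq:lower}
\norm{o_j'}\ge|\Delta_ko_j'|\,\norm{h(x_k)} .
\end{equation}

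\textbf{Type (E1).} As $R_1(\theta)>0$, the remark after Definition~\ref{def:pair} gives $i=n-1$ and $s=+1$. Thus $o_1=o_2=\beta h(x_{n-1})$ for some $\beta$. By \eqref{eq:keep}, the two numbers $\Delta_{n-1}o_j'$ add up to $2\beta$, so their squares add up to at least $2\beta^2$. Now \eqref{eq:lower} gives $R_1(\theta')\ge R_1(\theta)$.

\textbf{Types (E2) and (E3).} By symmetry in the two neurons, it suffices to show that $\norm{o_1'}\ge\norm{o_1}$ when $o_1\ne0$. Negating the network and the labels if necessary, assume $c_1>0$. Define $k$ by $x_k=t_1$ for (E2), and by $k=n-1$ for (E3). Then $o_1=\beta h(x_k)$ with $\beta>0$, and $\Delta_ko_2=0$.

We claim that $c_2'\le0$. This is clear if $c_2<0$. If $c_2=0$, the type is (E2). Let $x_l$ be the end of the cell other than $x_k$. Equation \eqref{eq:keep} for the index $l$ reads $c_1'B_l(t_1')+c_2'B_l(t_2')=0$. Here $c_1'>0$, and $B_l(t_2')>0$ because $B_l(t_2)>0$. The claim follows.

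By \eqref{eq:keep}, $\Delta_ko_1'=\beta-c_2'B_k(t_2')\ge\beta$. Hence \eqref{eq:lower} gives $\norm{o_1'}\ge\beta\norm{h(x_k)}=\norm{o_1}$.
\end{proof}

\end{document}
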